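# Sensitivity-informed Pruning without Regularity: An Exponential Law in the Failure Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity-informed pruning (SiPP) scores a weight by the largest share of a neuron's output that it contributes on a calibration set. Its guarantees rest on a regularity assumption about these shares. We show that it suffices to assume that compression is possible at all. Suppose that every nonnegative neuron on $d$ activations can be approximated to within 50% by some model of size $k$, except on a fraction $\gamma$ of the inputs. We prove that the worst-case number of weights needed for relative error $\varepsilon$ and failure probability $\delta$ is of order

$$k\,\varepsilon^{-2}\log(1/\delta)\;+\;d\,e^{-\Theta(\varepsilon\delta/\gamma)} .$$

The width therefore drops out at the threshold $\gamma\asymp\varepsilon\delta/\log d$. Below this threshold, SiPP's own sampler attains the optimal size. A nested variant attains the law for every $\gamma$. For whole networks, we obtain a guarantee in which neither the number of weights per neuron nor the number of calibration points depends on the width.

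## 1 Introduction

A pruned network has to be accurate only on the inputs that it will meet. Data-informed pruning exploits this by inspecting a few calibration points and accepting a small probability of failure on new ones. The SiPP algorithms of Baykal, Liebenwein, Gilitschenski, Feldman and Rus [1] come with guarantees of this kind.

Two matters are left open by these guarantees. They require a regularity assumption, which fails as soon as one activation is only rarely nonzero. They also express the pruned size through a sum of empirical sensitivities, without saying when this sum is small. So when the sum is large, we cannot tell whether the layer is incompressible or the score is a poor one.

We ask: *if some method can compress the neurons of a layer on most inputs, must empirical sensitivity succeed as well?* The competing method may know the data distribution, run for unlimited time, and be only crudely accurate. The answer depends on its failure rate $\gamma$. If $\gamma\log d$ is small, SiPP succeeds with the optimal number of weights. If $\gamma\log d$ is large, every pruning method may need polynomially many weights, even when the competitor keeps just one.

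Our results are as follows.

1. Error bounds for SiPP that hold for every input distribution (Lemma 2).
2. An inequality that bounds the sum of sensitivities by the size and failure rate of any competing compressor (Lemmas 3 and 4).
3. Upper and lower bounds that establish the law in the abstract, and a lower bound on the number of calibration points (Theorems 5–7).
4. A compression bound for networks with signed weights that needs no union bound over neurons (Theorem 8).

## 2 Related Work

**Empirical sensitivity.** Sensitivity sampling is due to Langberg and Schulman [4]. Its empirical form was introduced in [2] and developed in [1, 3]. Write $g_j$ for the share of weight $j$. The assumption in [2] is that every $g_j$ comes within a constant factor of its essential supremum with constant probability.

Assumption 1 of [1] asks instead that every $g_j$ exceed a constant $1/C$ with constant probability. As stated, this makes all empirical sensitivities exceed $1/C$ with high probability. The deterministic error bound of [1] then exceeds one once a single weight is removed, and the randomized bound requires more draws than there are weights. We use neither assumption. Maalouf et al. [8] also learn coresets from sampled queries, with guarantees for the average loss.

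**Guarantees for every input.** The closest precedents concern $\gamma=0$. Varadarajan and Xiao [5] bound the total sensitivity when all subsets have small coresets for the maximum. For $\{0,1\}$-valued activations, Brakensiek and Guruswami [6] determine weighted sparsifiability up to a factor $\varepsilon^{-2}\log^6 d$. For nonnegative activations of rank $k$, the sparsifiers of Reis and Rothvoss [7] have size $O(k/\varepsilon^2)$.

Our subject is $\gamma>0$. Each neuron then has its own exceptional inputs, which cannot be discarded in advance. The second term of our law has no counterpart in these works.

**Borrowed techniques.** Lemma 1 is a leave-one-out argument, as in [9]. Lemma 3 combines random selection, as in [10], with an encoding argument of the kind used in sketching lower bounds [11]. The instance in Theorem 7(ii) is modeled on the St. Petersburg game [12].

## 3 Background

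**Notation.** An input $x\sim\mathcal D$ produces activations $a(x)\in\mathbb R^d_{\ge0}$. A neuron $w\in\mathbb R^d_{\ge0}$ has pre-activation $z_w(x)=\langle w,a(x)\rangle$, or simply $z(x)$. The *share* of weight $j$ is

$$g_j(x)=w_ja_j(x)/z(x),$$

with $0/0=0$, so that $\sum_jg_j\le1$. Signed weights are treated at the end of Section 5.

For independent calibration points $x_1,\dots,x_n\sim\mathcal D$, the *empirical sensitivity* is $s_j=\max_{i\le n}g_j(x_i)$. We write

$$S_n(\tau)=\mathbb E\sum_j\min(s_j,\tau),\qquad S_n=S_n(1).$$

**Problem definition.** A *pruning* of $w$ is a random vector $\hat w$ whose support lies in that of $w$. Its *size* is $\mathbb E\|\hat w\|_0$, and its output is $\hat z=\langle\hat w,a\rangle$. It is *$(\varepsilon,\delta)$-accurate* if

$$\mathbb P\big(|\hat z(x)-z(x)|>\varepsilon z(x)\big)\le\delta .$$

As in [1], the probability is over both $\hat w$ and a fresh input. Throughout, $\varepsilon,\delta\in(0,1/2]$, and $c>0$ denotes an absolute constant.

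**Definition 1 (Compressible activations).** Let $k\ge1$ be an integer. The activations are *$(k,\gamma)$-compressible* if for each $w\ge0$ there is a function $h_w$ with

$$\mathbb P\big(|h_w(x)-z_w(x)|>z_w(x)/2\big)\le\gamma,$$

and at least one of the following holds.

- (a) The family $\{h_w\}$ has pseudo-dimension at most $k$. That is, the sets $\{(x,\theta):h_w(x)>\theta\}$ have VC dimension at most $k$.
- (b) Each $h_w$ is a real linear combination of at most $k$ activations $a_j$ with $w_j>0$.

Case (a) covers low-rank factorization and distillation into a fixed student architecture. Case (b) covers pruning with arbitrary retraining of the kept weights.

Some condition of this kind is necessary. If every neuron has a $(1/2,\gamma)$-accurate pruning of size $m$, then Markov's inequality shows that the activations are $(\lceil3m\rceil,3\gamma)$-compressible.

## 4 Method

We analyze two procedures from [1] and one new variant. None of them has access to the functions $h_w$.

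**SiPPDet.** Delete a set $J$ of weights with the smallest sensitivities and leave the others unchanged.

**SiPPRand$(n,\lambda)$.** Let $S=\sum_js_j$. Draw $N=\lceil\lambda S\rceil$ indices independently, with probabilities $q_j=s_j/S$. Each draw of $j$ adds $w_j/(Nq_j)$ to $\hat w_j$.

**NestedSiPP.** A share that appears within the first few calibration points is typical and should be sampled accurately. A share that first appears after many points is rare, and coarser sampling is enough. Algorithm 1 uses this distinction.

> **Algorithm 1: NestedSiPP**
>
> **Input:** a neuron $w$, an accuracy $\varepsilon$, and sizes $n_0\ge n_1\ge\dots\ge n_I$.
>
> 1. Draw $x_1,\dots,x_{n_0}\sim\mathcal D$.
> 2. For $0\le l\le I$, set $s_j^l=\max_{i\le n_l}g_j(x_i)$ and $\lambda_l=2^l/\varepsilon$.
> 3. Set $p_j=\min\{1,\max_l\lambda_ls^l_j\}$.
> 4. Independently for each $j$, set $\hat w_j=w_j/p_j$ with probability $p_j$, and $\hat w_j=0$ otherwise.

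## 5 Analysis

We begin with bounds that need no assumption, then bring in compressibility, and finally pass from neurons to networks. Complete proofs are in the supplementary material.

### Empirical sensitivity

A fresh input may give a weight a larger share than any calibration point did. We call this a *record*. Records are allowed to occur, and we bound their total share.

**Lemma 1 (Records).** For any functions $f\ge0$ and $g$, and independent $x,x_1,\dots,x_n\sim\mathcal D$,

$$\mathbb E\Big[f(x)\,\mathbf 1\{g(x)>\max_{i\le n}g(x_i)\}\Big]\le\frac1n\,\mathbb E\max_{i\le n}f(x_i).$$

**Lemma 2 (Distribution-free error bounds).** For every $\mathcal D$ and $w\ge0$, SiPPRand$(n,\lambda)$ satisfies

$$\mathbb P(|\hat z-z|>\varepsilon z)\le2e^{-\lambda\varepsilon^2/10}+\frac{4S_n}{n\varepsilon},$$

and SiPPDet satisfies

$$\mathbb P\Big(|\hat z-z|>\Big(\varepsilon+\sum_{j\in J}s_j\Big)z\Big)\le\frac{S_n}{n\varepsilon}.$$

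### Compressibility bounds the sensitivities

It remains to control the growth of $S_n$. The next lemma is the main step. Let $C_0=1280$.

**Lemma 3 (Quantile inequality).** Let the activations be $(k,\gamma)$-compressible, let $w\ge0$, and let $u\in(0,1]$. If $t_1,\dots,t_d\in[0,1]$ satisfy $\mathbb P(g_j\ge t_j)\ge u$ for all $j$, then

$$\sum_jt_j\le C_0\,(k+\gamma/u).$$

The proof runs sensitivity sampling with too small a budget. Many of the surviving weights then dominate the output on a region of their own. Switching these weights on and off encodes a bit string that the compressor must largely reproduce.

The bound $\gamma/u$ just fails to be integrable at zero. This is the source of the exponential law.

**Lemma 4 (Growth).** For $(k,\gamma)$-compressible activations, every $w\ge0$, $n\ge1$, $\tau\in(0,1]$ and $\rho\ge0$ satisfy

$$S_n(\tau)\le C_0k+\tau de^{-\rho}+C_0\gamma n\rho .$$

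### Error guarantees for SiPPRand and NestedSiPP

**Theorem 5 (SiPPRand).** Let the activations be $(k,\gamma)$-compressible with $\gamma>0$, and put $K=k+de^{-c\varepsilon\delta/\gamma}$. For suitable $\lambda$ and $n=O(K/(\varepsilon\delta))$, SiPPRand gives every $w\ge0$ an $(\varepsilon,\delta)$-accurate pruning of size

$$O\big(K\varepsilon^{-2}\log(1/\delta)\big).$$

In particular, $K\le2k$ whenever $\gamma\ln(d/k)\le c\varepsilon\delta$.

**Theorem 6 (NestedSiPP).** Under the same hypothesis, every $w\ge0$ has an $(\varepsilon,\delta)$-accurate pruning of size

$$O\big(k\varepsilon^{-2}\log(1/\delta)+de^{-c\varepsilon\delta/\gamma}\big).$$

When $\gamma\le c\varepsilon\delta$, Algorithm 1 finds one from $O\big(k/(\varepsilon\delta)+de^{-c\varepsilon\delta/\gamma}/\delta\big)$ calibration points. Otherwise $w$ itself meets the bound.

SiPPDet has no such guarantee. Constant activations are $(1,0)$-compressible, yet for $a\equiv w=\mathbf 1$ it must keep $(1-\varepsilon)d$ weights.

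### Lower bounds

**Theorem 7.** Let $\varepsilon,\delta\le1/30$ and $w=\mathbf 1$. The following hold even if the pruned neuron may be an arbitrary function of the activations that it keeps. The instances satisfy both (a) and (b).

1. If $d\ge k\varepsilon^{-2}\ln(1/\delta)$, there are $(k,0)$-compressible activations for which every $(\varepsilon,\delta)$-accurate pruning has size at least $k\ln(1/(8\delta))/(900\varepsilon^2)$.
2. If $R=\lceil240\varepsilon\delta/\gamma\rceil$ and $d\ge2^R$, there are $(1,\gamma)$-compressible activations for which every such pruning has size at least $d\,2^{-R}/4$.
3. Let $2\le k\le d/2$. Suppose a method learns about $\mathcal D$ only through $n$ calibration points, and is $(\varepsilon,\delta)$-accurate with size at most $d/8$ on all $(k,0)$-compressible instances with $S_n\le1+3\varepsilon k$. Then $n>(k-1)/(16\delta)$.

We refer to these parts as (i)–(iii). Theorem 6 and parts (i) and (ii) prove the law in the abstract for all $\varepsilon,\delta\le1/30$, $\gamma>0$ and $d\ge k\varepsilon^{-2}\ln(1/\delta)$. When $d<2^R$, the term $d\,2^{-R}$ is absorbed by (i).

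Part (ii) also locates the threshold. Already at $\gamma=480\varepsilon\delta/\log_2d$, a layer on which one weight gives a crude approximation can need $\Omega(\sqrt d)$ weights for an accurate one.

Part (iii) rules out calibration sets of logarithmic size. For $k\ge1/\varepsilon$, it shows that the requirement $n\gtrsim S_n/(\varepsilon\delta)$ in Lemma 2 cannot be improved in general.

### Signed weights and network compression bounds

Consider a fully-connected network with widths at most $d$:

$$A^0=x\ge0,\qquad A^\ell=\phi^\ell(W^\ell A^{\ell-1}),\qquad f=A^L .$$

The weights have arbitrary signs. Each $\phi^\ell$ acts entrywise, may include biases, is 1-Lipschitz, and is nonnegative for $\ell<L$. We run SiPPRand independently on the positive and negative part of every row. All sensitivities are computed in the original network, from one calibration set.

With entrywise absolute values, define

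$$\Phi(x)=\sum_{\ell=1}^L\Phi_\ell(x),\qquad\Phi_\ell(x)=\big\||W^L|\cdots|W^\ell|\,A^{\ell-1}(x)\big\|_1 .$$

**Theorem 8 (Network compression bound).** Suppose that each of $A^0,\dots,A^{L-1}$ is $(k,\gamma)$-compressible, with $k\le d$ and $\gamma\ln(d/k)\le\varepsilon/(8C_0L)$. Take $n=\lceil16C_0kL/\varepsilon\rceil$ and $\lambda=4/\varepsilon^2$. Then each neuron keeps $O(k/\varepsilon^2)$ weights in expectation, and

$$\mathbb E\,\frac{\|\hat f(x)-f(x)\|_1}{\Phi(x)}\le\varepsilon .$$

For scalar outputs,

$$\Phi_\ell(x)\le\Big(\prod_{r>\ell}\|W^r\|_F\Big)\big\||W^\ell|A^{\ell-1}\big\|_2\le\kappa^\ell\Delta^\ell|f(x)|,$$

where $\kappa^\ell$ and $\Delta^\ell$ are the condition number and sign complexity of [1], evaluated at $x$. So our error scale is at most the one used there.

For a single neuron, both $k/\varepsilon^2$ and $k/\varepsilon$ are optimal in order. Indeed, expected relative error $\varepsilon$ implies $(30\varepsilon,1/30)$-accuracy and $(1/30,30\varepsilon)$-accuracy. For small $\varepsilon$, parts (i) and (iii) of Theorem 7 then apply.

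## 6 Conclusion

Empirical sensitivity needs no regularity assumption. It succeeds whenever the neurons of a layer can be compressed with a failure rate below order $\varepsilon\delta/\log d$, and no pruning method tolerates a rate of larger order. We have not optimized constants, and those in the upper and lower exponents are far apart. One further gap remains. Below the threshold, the number of calibration points needed for $(\varepsilon,\delta)$-accuracy lies between $k/\delta$ and $k/(\varepsilon\delta)$ in order, and we do not determine it.

---

# Supplementary Material

## A Preliminaries

We use three standard facts.

- **Bernstein's inequality.** Let $X$ be a sum of independent variables in $[0,1/\lambda]$ with $\mathbb EX\le1$. Then $\operatorname{Var}X\le1/\lambda$ and $\mathbb P(|X-\mathbb EX|>t)\le2\exp(-\lambda t^2/(2+2t/3))$.
- **Sauer's lemma** [13]. On $M\ge k$ pairs $(y_j,\theta_j)$, a family of pseudo-dimension at most $k$ produces at most $(eM/k)^k$ patterns $(\mathbf 1\{h(y_j)>\theta_j\})_j$. A $k$-dimensional vector space of functions has pseudo-dimension $k$.
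- **The Bretagnolle–Huber inequality** [14]. A test between two equally likely distributions $P$ and $Q$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|Q)}$.

For either sampler, write $\hat w_j=\xi_jw_j$, so that

$$\hat z-z=z\sum_j(\xi_j-1)g_j. \tag{1}$$

Given the calibration set, $\mathbb E\xi_j=1$ if $j$ has positive sensitivity, and $\xi_j=0$ otherwise.

## B Analysis

### B.1 Empirical sensitivity

**Proof of Lemma 1.** At most one of the $n+1$ points is a strict maximizer of $g$. By exchangeability, $n+1$ times the left side is at most the expected maximum of $f$ over all $n+1$ points. A uniformly random $n$-subset contains a given maximizer of $f$ with probability $n/(n+1)$. Hence this expected maximum is at most $\frac{n+1}n\mathbb E\max_{i\le n}f(x_i)$. ∎

**Proof of Lemma 2.** Let $r=\sum_jg_j(x)\mathbf 1\{g_j(x)>s_j\}$ be the total share of the records. Lemma 1 gives $\mathbb Er\le S_n/n$. The relative error of SiPPDet is

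$$\sum_{j\in J}g_j\le\sum_{j\in J}s_j+r,$$

so its bound follows from Markov's inequality.

For SiPPRand, condition on $x$ and the calibration set. The sum of $\xi_jg_j$ over the indices with $g_j\le s_j$ consists of $N$ independent terms, one for each draw. Each term lies in $[0,S/N]\subseteq[0,1/\lambda]$. The mean of the sum is the total share of these indices, which is at most one. By Bernstein's inequality, their contribution to the sum in (1) exceeds $\varepsilon/2$ in absolute value with probability at most $2e^{-\lambda\varepsilon^2/10}$.

The records contribute at most $\sum_j(\xi_j+1)g_j\mathbf 1\{g_j>s_j\}$, whose conditional mean is at most $2r$. Unconditionally, this exceeds $\varepsilon/2$ with probability at most $4S_n/(n\varepsilon)$. ∎

The same decomposition, with the variance bound in place of the tail bound, gives

$$\mathbb E\big[\,|\hat z-z|\;\big|\;x,x_1,\dots,x_n\big]\le\lambda^{-1/2}z+2\sum_jw_ja_j\mathbf 1\{g_j>s_j\}. \tag{2}$$

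### B.2 Compressibility bounds the sensitivities

**Proof of Lemma 3.** Put $T=\sum_jt_j$, and ignore indices with $t_j=0$.

*Step 1: isolating weights.* Let a random set $A$ contain each $j$ independently with probability $t_j/16$. Define

$$R_j=\Big\{x:\ g_j(x)\ge t_j,\ \ \sum_{i\in A\setminus\{j\}}\frac{g_i(x)}{t_i}\le\frac14\Big\}.$$

For fixed $x$, the sum has mean at most $1/16$, so it exceeds $1/4$ with probability at most $1/4$. Thus $R_j$ omits on average at most a quarter of the mass of $\{g_j\ge t_j\}$. By Markov's inequality, $\mathcal D(R_j)\ge u/2$ with probability at least $1/2$. This event is independent of whether $j\in A$.

We can therefore fix $A$ so that

$$G=\{j\in A:\mathcal D(R_j)\ge u/2\}$$

has size $M\ge T/32$. The regions $R_j$, $j\in G$, are disjoint, because on $R_j$ the index $j$ is the only $i\in A$ with $g_i\ge t_i$.

It suffices to show that $M<40(k+\gamma/u)$. Suppose otherwise.

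*Step 2: encoding subsets.* For $B\subseteq G$, consider the neuron with weights $w_j/t_j$ on $B$ and zero elsewhere. Its pre-activation is $z_B=z\sum_{j\in B}g_j/t_j$. Let $h_B$ be its approximant from Definition 1. Let $F_B$ be the set on which $|h_B-z_B|>z_B/2$, so that $\mathcal D(F_B)\le\gamma$.

On $R_j$ we have $z>0$. Moreover, $z_B\ge z$ there if $j\in B$, and $z_B\le z/4$ if $j\notin B$. Outside $F_B$, these cases give $h_B\ge z/2$ and $h_B\le3z/8$ respectively. Hence

$$j\in B\iff h_B(x)>\tfrac25z(x)\qquad\text{for all }x\in R_j\setminus F_B. \tag{3}$$

*Step 3: counting.* For each $j\in G$, draw $y_j$ from $\mathcal D$ conditioned on $R_j$. Since the regions are disjoint, every $B$ satisfies

$$\mathbb E\,|\{j:y_j\in F_B\}|=\sum_{j\in G}\frac{\mathcal D(F_B\cap R_j)}{\mathcal D(R_j)}\le\frac{2\gamma}u\le\frac M{20}.$$

Fix points $y_j$ for which the average of this count over all $B$ is at most $M/20$. At least half of the sets $B$ then have count at most $M/10$. By (3), each such $B$ is within Hamming distance $M/10$ of the pattern

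$$\big(\mathbf 1\{h_B(y_j)>\tfrac25z(y_j)\}\big)_{j\in G}.$$

In case (a) there are at most $(eM/k)^k$ patterns. In case (b), the functions $h_B$ lie in $\binom Mk$ vector spaces of dimension at most $k$, so there are at most $(eM/k)^{2k}$ patterns. A Hamming ball of radius $M/10$ has at most $2^{M/2}$ elements, since the binary entropy of $1/10$ is below $1/2$. Therefore

$$2^{M-1}\le(eM/k)^{2k}\,2^{M/2}.$$

With $\mu=M/k$, this gives $\mu/2\le1+2\log_2(e\mu)$, which is false for $\mu\ge40$. ∎

**Remark.** Suppose that approximants are assumed only for the masked copies of one neuron $w$. If all nonzero $t_j$ are equal, the proof uses only a fixed multiple of these copies. In general, discard the $t_j$ below $1/d$, round the others down to powers of two, and treat each value separately. This proves Lemma 3 for $w$ with an extra factor $O(\log d)$. Theorems 5 and 6 then hold for $w$ with $k$ and $\gamma$ multiplied by that factor.

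**Proof of Lemma 4.** Define the quantiles

$$t_j(u)=\max\{t\in[0,1]:\mathbb P(g_j\ge t)\ge u\}.$$

The maximum exists by left-continuity. A union bound and Fubini's theorem give

$$\mathbb E\min(s_j,\tau)\le\int_0^\tau\min\{1,n\,\mathbb P(g_j\ge t)\}\,dt=\int_0^1\min\{\tau,t_j(v/n)\}\,dv .$$

Sum over $j$. For $v\le e^{-\rho}$, bound the summed integrand by $\tau d$. For $v>e^{-\rho}$, Lemma 3 bounds it by $C_0(k+\gamma n/v)$. Integrating proves the claim. ∎

### B.3 Error guarantees for SiPPRand and NestedSiPP

**Proof of Theorem 5.** Set

$$\rho=\frac{\varepsilon\delta}{16C_0\gamma},\qquad K'=C_0k+de^{-\rho},\qquad n=\Big\lceil\frac{16K'}{\varepsilon\delta}\Big\rceil,\qquad\lambda=\frac{10\ln(4/\delta)}{\varepsilon^2}.$$

Lemma 4 gives

$$S_n\le K'+n\varepsilon\delta/16\le n\varepsilon\delta/8\le3K'.$$

Both terms in Lemma 2 are thus at most $\delta/2$. The size is at most $\mathbb EN\le1+3\lambda K'$. ∎

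**Proof of Theorem 6.** Let $C_1\ge16$ be an absolute constant, fixed below. Put $\rho=\varepsilon\delta/(C_1\gamma)$ and $D=de^{-\rho}$. If $\rho<1$, then $d\le eD$ and we keep every weight.

Otherwise, let $I$ be the least integer with $2^I\ge20\varepsilon^{-1}\ln(6/\delta)$, and run Algorithm 1 with

$$n_l=\Big\lceil\frac{C_1}{\varepsilon\delta}\big(2^{-l/2}k+4^{-l}\varepsilon D\big)\Big\rceil .$$

The number $n_0$ is as claimed. Since $2^I\le240/(\varepsilon\delta)$, the argument of each ceiling is at least one, so rounding at most doubles it.

Apply Lemma 4 with $\tau=\varepsilon$, and with $\rho+l\ln4\le(1+2l)\rho$ in place of $\rho$:

$$\begin{aligned}S_{n_l}(\varepsilon)&\le C_0k+4^{-l}\varepsilon D+2C_0(1+2l)\big(2^{-l/2}k+4^{-l}\varepsilon D\big)\\&\le C_2\big(k+(1+l)4^{-l}\varepsilon D\big).\end{aligned} \tag{4}$$

Here $C_2\ge1$ is absolute and does not depend on $C_1$. Since $1+l\le2\cdot2^{l/2}$, it follows that

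$$\frac{S_{n_l}(\varepsilon)}{n_l}\le\frac{2C_2}{C_1}\,2^{l/2}\varepsilon\delta. \tag{5}$$

*Size.* Because $\lambda_l\varepsilon\ge1$, we have $p_j\le\sum_l\lambda_l\min(s_j^l,\varepsilon)$. By (4),

$$\mathbb E\sum_jp_j\le\sum_l\lambda_lS_{n_l}(\varepsilon)\le C_2(2\lambda_Ik+4D).$$

This is the required bound, as $\lambda_I=O(\varepsilon^{-2}\log(1/\delta))$.

*Accuracy.* Indices with $p_j=1$ contribute nothing to (1). Every other index has $s_j^l<\varepsilon$ and $p_j\ge\lambda_ls_j^l$ for all $l$. Given $x$ and the calibration set, split these indices into three groups. For each group, we bound the probability that its contribution to the sum in (1) exceeds $\varepsilon/3$ in absolute value.

*Group 1: $g_j\le s_j^I$.* Here $\xi_jg_j\in[0,1/\lambda_I]$. Bernstein's inequality gives probability at most $2e^{-\lambda_I\varepsilon^2/20}\le\delta/3$.

*Group 2: $s_j^{l+1}<g_j\le s_j^l$ for some $l<I$.* Conditionally, the terms $(\xi_j-1)g_j$ are independent and centered. Each has variance at most $g_j^2/p_j\le\min(g_j,\varepsilon)/\lambda_l$. Apply Lemma 1 with $f=\min(g_j,\varepsilon)$ and the first $n_{l+1}$ points, and then (5). The second moment of the contribution is at most

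$$\sum_{l<I}\frac1{\lambda_l}\cdot\frac{S_{n_{l+1}}(\varepsilon)}{n_{l+1}}\le\frac{10C_2}{C_1}\varepsilon^2\delta .$$

Chebyshev's inequality gives probability at most $90C_2\delta/C_1$.

*Group 3: $g_j>s_j^0$.* If the contribution exceeds $\varepsilon/3$, then so does the sum of $(\xi_j+1)\min(g_j,\varepsilon)$ over this group. Indeed, truncation either changes nothing or leaves a term of size at least $\varepsilon$. By Lemma 1, this sum has mean at most $2S_{n_0}(\varepsilon)/n_0$. Markov's inequality and (5) give probability at most $12C_2\delta/C_1$.

With $C_1=200C_2$, the three probabilities sum to less than $\delta$. ∎

### B.4 Lower bounds

In each construction $a(x)=x$, and unused coordinates are zero.

**Proof of Theorem 7(i).** Form $k$ blocks of $b=\lfloor d/k\rfloor$ coordinates. An input chooses a block and a sign uniformly. On that block, $a_j=1+\sigma_j/5$, where the $\sigma_j\in\{\pm1\}$ are independent with mean $\pm15\varepsilon$ according to the sign. The other blocks vanish.

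For any neuron, the total weight on the active block is an approximant of type (a). For type (b), move the total weight of each block onto one of its coordinates of positive weight. The output changes by a factor in $[2/3,3/2]$. So the activations are $(k,0)$-compressible.

Now take $w=\mathbf 1$. By Hoeffding's inequality, $z/b$ is within $\varepsilon/2$ of its conditional mean $1\pm3\varepsilon$, except with probability $2e^{-25b\varepsilon^2/8}\le\delta$. When this holds and $\hat z$ has relative error at most $\varepsilon$, the test $\hat z>b$ recovers the sign. The test therefore errs with probability at most $2\delta$.

If $m_i$ coordinates of block $i$ are kept, the test sees $m_i$ coin flips when that block is active. With $\tau=15\varepsilon\le1/2$, each flip has divergence $\tau\ln\frac{1+\tau}{1-\tau}\le4\tau^2$. Let $m$ be the size of the pruning. The Bretagnolle–Huber inequality and Jensen's inequality give

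$$2\delta\ge\frac1{4k}\sum_i\mathbb E\,e^{-4\tau^2m_i}\ge\frac14e^{-900\varepsilon^2m/k}.$$

Rearranging proves the claim. ∎

**Proof of Theorem 7(ii).** Let $b$ be the largest power of two not exceeding $d$. Put

$$\beta=3\varepsilon/R,\qquad H_r=b\,2^{r-R}\quad(0\le r\le R).$$

With probability $1-2\delta$ the input is *flat*, meaning that $a_j=1$ for all $j\in[b]$. Otherwise it is *spiked*. In that case, choose independent uniform subsets $A_r\subseteq[b]$ of size $b/H_r$, for $1\le r\le R$, and set

$$a_j=1+\beta\sum_{r=1}^RH_r\mathbf 1\{j\in A_r\}.$$

*Compressibility.* Let $v\ge0$ have total weight one on $[b]$. On a spiked input,

$$z_v-1=\sum_{j,r}\beta H_rv_j\mathbf 1\{j\in A_r\},$$

which has mean $\beta R=3\varepsilon\le1/4$. Call a pair $(j,r)$ *large* if $\beta H_rv_j>1/2$. We have $\mathbb P(j\in A_r)=1/H_r$, and the $H_r$ double. Hence some large pair occurs with probability at most $\sum_j4\beta v_j=4\beta$.

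The indicators of distinct pairs have nonpositive covariance. The sum over the remaining pairs therefore has variance at most

$$\sum_j\beta v_j\sum_{r:\ \beta H_rv_j\le1/2}\beta H_rv_j\le\beta .$$

By Chebyshev's inequality, that sum exceeds $1/2$ with probability at most $16\beta$. So a spiked input has $z_v\in[1,3/2]$ except with probability $20\beta$.

Apply this both to $v$ and to a coordinate vector $e_j$ with $v_j>0$. The constant $1$ and the activation $a_j$ then both approximate $z_v$ to within 50%, except with probability

$$2\delta\cdot40\beta=240\varepsilon\delta/R\le\gamma .$$

Rescaling gives approximants of types (a) and (b), with $k=1$, for every neuron.

*Size.* For $w=\mathbf 1$, the output is exactly $b$ on flat inputs and exactly $(1+3\varepsilon)b$ on spiked ones. No number is within relative error $\varepsilon$ of both.

On a spiked input, any $m$ fixed coordinates look flat with probability at least

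$$1-m\sum_{r\ge1}\frac1{H_r}\ge1-\frac m{H_0}.$$

A function of these coordinates fails either on all flat inputs or on all spiked inputs that look flat. Its failure probability is thus at least $2\delta(1-m/H_0)$. Taking expectations, accuracy forces $\mathbb Em\ge H_0/2\ge d\,2^{-R}/4$. ∎

**Proof of Theorem 7(iii).** Choose a uniformly random set $U\subseteq\{2,\dots,d\}$ of size $k-1$. With probability $1-4\delta$, let $a=e_1$. Otherwise let $a=e_1+3\varepsilon e_j$, with $j$ uniform in $U$. Only $k$ activations are ever nonzero, so each instance is $(k,0)$-compressible. Also $S_n\le1+3\varepsilon k$.

Suppose that $n\le(k-1)/(16\delta)$, and let $j$ be a fresh uniform element of $U$. It appears in the calibration set with probability at most $4\delta n/(k-1)\le1/4$. Given the calibration set and that $j$ does not appear, $j$ is uniform among at least $d/2$ unseen indices. So it is unseen and kept with probability at most $(d/8)/(d/2)=1/4$.

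On average, then, at least half of $U$ is discarded. The pruned neuron takes the same value at $e_1$ as at every input whose index $j$ is discarded. It therefore fails at $e_1$ or at all of those inputs. Its failure probability, averaged over $U$, is at least $4\delta\cdot\frac12>\delta$, a contradiction. ∎

### B.5 Network compression bounds

**Proof of Theorem 8.** Apply Lemma 4 with $\rho=\ln(d/k)$. Every nonnegative neuron on any layer satisfies

$$S_n\le2C_0k+\frac{n\varepsilon}{8L}\le\frac{n\varepsilon}{4L}=O(k). \tag{6}$$

This proves the size bound.

Let $e^\ell=|\hat A^\ell-A^\ell|$. Entrywise,

$$e^\ell\le|\hat W^\ell|e^{\ell-1}+|(\hat W^\ell-W^\ell)A^{\ell-1}| .$$

Write $\mathbb E'$ for expectation given $x$ and the calibration set. Under this conditioning, $\hat W^\ell$ is independent of $e^{\ell-1}$, and $\mathbb E'|\hat W^\ell|\le|W^\ell|$. With $c^\ell=(|W^L|\cdots|W^{\ell+1}|)^\top\mathbf 1$, induction gives

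$$\mathbb E'\|e^L\|_1\le\sum_\ell\big\langle c^\ell,\ \mathbb E'|(\hat W^\ell-W^\ell)A^{\ell-1}|\big\rangle .$$

Fix $\ell$. Let $E_{ij}$ be the event that weight $(i,j)$ has a record at $x$, within the positive or negative part of row $i$ to which it belongs. By (2), the $\ell$-th summand is at most

$$\lambda^{-1/2}\Phi_\ell+2\sum_{i,j}c_i^\ell|W^\ell_{ij}|A_j^{\ell-1}\mathbf 1\{E_{ij}\}. \tag{7}$$

Now merge the layer into the single nonnegative neuron $v=|W^\ell|^\top c^\ell$. Its pre-activation is $\Phi_\ell$. Write $g_j^v$ for its shares. After division by $\Phi\ge\Phi_\ell$, the double sum in (7) is at most

$$\sum_{j:\,v_j>0}\ \sum_i\frac{c_i^\ell|W_{ij}^\ell|}{v_j}\;g_j^v(x)\,\mathbf 1\{E_{ij}\}.$$

Apply Lemma 1 to each term, with $f=g_j^v$ and with $g$ the share that defines $E_{ij}$. For each $j$, the coefficients sum to one over $i$. The expectation is therefore at most $S_n/n$ for the neuron $v$, which is at most $\varepsilon/(4L)$ by (6).

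Summing over the layers gives

$$\mathbb E\,\frac{\|e^L\|_1}{\Phi}\le\lambda^{-1/2}+2L\cdot\frac{\varepsilon}{4L}=\varepsilon .\qquad∎$$
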